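# Linear distributed estimation over randomly switching networks: local topology information can force full-dimensional messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many signals the nodes of a linear observer network must exchange when the topology is Markovian and each node knows only its own incoming links. For every $n\ge2$ we construct an unstable plant of order $n$, with distinct but closely spaced eigenvalues, and a directed network of $2n^2+2$ nodes in which one link must carry $n$ scalar signals. The bound holds for internally stable networks of linear filters of any finite order whose coefficients depend only on the current local state. On a larger network it persists when the nodes also see the topology within a prescribed distance and receive a prescribed number of bits about the global state. The bound is attained: if the sensors are fixed, jointly detectable and always have a path to every node, then $n$ signals per link suffice with constant gains. Under the same assumptions, one signal per link suffices for any plant with distinct eigenvalues when the global state is known.

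*Keywords:* Distributed estimation, Markovian networks, information structure constraints, lower bounds, zero-free holomorphic functions.

## 1 Introduction

A node in a sensor network can tell which of its incoming links work, but usually cannot tell what has failed elsewhere. Ugrinovskii [1] formulated distributed $H_\infty$ consensus estimation over Markovian networks under this restriction. Building on [3], that paper designs gains that depend on the global state of the network, and then averages them into gains that depend on local states only. The procedure succeeds when certain rank-constrained matrix inequalities are feasible. When they are not, it is unclear whether the method or the lack of information is responsible.

In [1], a node transmits an output $H\hat x_j$ of its estimate, which may have far fewer components than the estimate itself. The necessary conditions in [1, Section 5] and the detectability criteria in [2] involve $H$ only through its unobservable subspace. For a plant with distinct eigenvalues, they cannot distinguish a generic single row $H$ from the identity matrix. They also make no use of the locality restriction.

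On the constructive side, observers that exchange full estimates are available for fixed graphs [4,5] and for switching strongly connected graphs [6]. See [7,8] for recent work on switching and random networks. We know of no earlier lower bound on the dimension of the messages that arises from locality.

The main contribution of this paper is such a bound. We show that locality can raise the required message dimension from $1$ to $n$, the order of the plant. The obstruction concerns convergence itself, so it applies at every $H_\infty$ level. It covers linear filters of arbitrary finite order, whose messages need not be estimates, provided the network is internally stable and the coefficients depend only on the current local state. We also show that no fixed radius of topology knowledge and no fixed number of broadcast bits remove it for all networks. Nonlinear filters and explicitly time-varying schemes, such as clocked multiplexing, are not covered.

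The proof is a degree argument. Suppose all feedback loops pass through one link of dimension $r$. Then the characteristic polynomial of the network, divided by stable local factors, has degree at most $r$ in the binary variables describing the links. An internal model property (cf. [10]) forces it to have an unstable zero whenever a sensor is cut off, even though such configurations never occur. We show that for $r<n$ this is incompatible with stability in the configurations that do occur.

To make the argument independent of the filter order, we use a fact about zero-free holomorphic functions from the theory of Bloch and Cartan [11–13]. The use of value distribution theory to obtain order-independent obstructions is familiar from simultaneous stabilization [9].

Our second contribution is a pair of matching upper bounds, valid for all transition rates. They adapt the high-gain coupling idea of [4–6]. The one for full estimates is a Markovian counterpart of the result in [6].

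Section 2 formulates the problem. Section 3 treats an auxiliary interpolation problem, which yields the lower bounds in Section 4. Section 5 gives the upper bounds, and Section 6 gives an explicit eight-node example.

**Notation.** A prime denotes transposition, except in the Appendix, where it denotes differentiation. $\mathbf 1$ is a vector of ones and $\otimes$ is the Kronecker product. A function from $\{0,1\}^q$ to a vector space has a unique representation as a multilinear polynomial, and its *degree* is the degree of that polynomial.

## 2 Problem formulation

### 2.1 Networks with Markovian switching topology

Let $\mathbf G$ be a directed graph on $N$ nodes, and let $\mathbf G^k$, $k\in\mathcal I$, be finitely many spanning subgraphs. The index $k$ is called the *global state*, or *mode*. It evolves as a Markov chain $\eta(t)$ with rate matrix $\Lambda=[\lambda_{kl}]$. Put
$$\nu=\max_k|\lambda_{kk}|,\qquad \Omega=\{s\in\mathbf C:\operatorname{Re}s>\nu/2\}.$$
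The *local state* of node $i$ in mode $k$ is its set $\mathbf V_i^k$ of in-neighbours in $\mathbf G^k$. The Laplacian of $\mathbf G^k$ is denoted $\mathcal L^k$.

The plant and the measurements are
$$\dot x=Ax+B_2\xi,\quad x(0)=x_0\in\mathbf R^n,\qquad y_i=C_ix+\xi_i. \tag{1}$$
The matrices $C_i$ do not switch. The nodes in $S=\{i:C_i\ne0\}$ are called *sensors*, and $C$ is the matrix obtained by stacking the $C_i$.

**Assumption 1.** The set $S$ is nonempty, $(C,A)$ is detectable, and in every mode each sensor has a directed path to every other node.

### 2.2 Distributed estimation with local information

The observers of [1] have the form
$$\dot{\hat x}_i=A\hat x_i+L_i^{\eta}(y_i-C_i\hat x_i)+\sum_{j\in\mathbf V_i^\eta}K_{ij}^{\eta}(v_{ij}-H_{ij}\hat x_i),\qquad \hat x_i(0)=0, \tag{2}$$
where $v_{ij}=H_{ij}\hat x_j+w_{ij}$ is the message received from node $j$. The gains are *local* if $L_i^k$ and $K_{ij}^k$ depend on $k$ only through $\mathbf V_i^k$. We write $e_i=x-\hat x_i$, and $e$ for the stacked error.

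**Definition 1.** The observers (2) *solve the estimation problem* if the following hold for all $x_0$ and all initial modes.

1. Without disturbances, $e\to0$ exponentially in the mean square and with probability 1.
2. The expected integral of the disagreement $\sum_i\sum_{j\in\mathbf V_i^\eta}\|\hat x_i-\hat x_j\|^2$ is at most a constant times the sum of $\|x_0\|^2$ and the expected energy of $\xi,\xi_i,w_{ij}$.
3. For disturbances of finite expected energy, $\mathsf E\int_0^\infty\|e\|^2dt<\infty$ and $e\to0$ with probability 1.

This is [1, Definition 2] with the level $\gamma$ left free. Our lower bounds also apply to a much wider class of filters.

**Definition 2.** A *local linear filter network* assigns a finite-dimensional linear time-invariant system to each node $i$ and each of its local states. The inputs of this system are $y_i$ and the messages on the working incoming edges. Its outputs are $\hat x_i$ and one message for each outgoing edge of $\mathbf G$. Each edge has a fixed message dimension, and the interconnection is well posed in every mode.

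Let $\zeta$ be the joint state of the filters. The network is *convergent* if, without disturbances and for every initial mode,

1. $\mathsf E\|\zeta(t)\|^2\to0$ for every $\zeta(0)$ when $x_0=0$;
2. $\mathsf E\|e(t)\|^2\to0$ for every $x_0$ when $\zeta(0)=0$.

Let $\chi_k$ be the characteristic polynomial of the interconnected filters when the mode is frozen at $k$. Let $\Theta_i^k(s)$ be the corresponding transfer matrix from $x$ to $\hat x_i$. The next lemma does not use locality.

**Lemma 1.** *Suppose a linear filter network is convergent, or has the form (2) and solves the estimation problem. Then, for every mode $k$:*

*(a) $\chi_k$ has no zeros in $\Omega$;*

*(b) if $Av=\alpha v$ with real $\alpha>\nu/2$, then $\Theta_i^k(\alpha)v=v$ for all $i$.*

*Proof.* The chain stays in mode $k$ throughout $[0,t]$ with probability at least $e^{-\nu t}$. Hence any signal that tends to zero in the mean square is $o(e^{\nu t/2})$ along the frozen trajectory. This gives (a) for convergent networks.

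For the observers (2), suppose the frozen error matrix has a left eigenvector $[f_1\ \dots\ f_N]$ with eigenvalue $s\in\Omega$. If some $f_iL_i^k$ or $f_iK_{ij}^k$ is nonzero, a disturbance supported on $[0,1]$ excites this eigenvalue. Otherwise $f_iA=sf_i$ for all $i$, and $f_ie_i(t)=e^{st}f_ix_0$ until the first jump. In either case $\mathsf E\|e(t)\|^2$ can be made to grow at least as fast as $e^{(2\operatorname{Re}s-\nu)t}$. This contradicts Definition 1.

By (a), the frozen response to $x=e^{\alpha t}v$ is $\hat x_i=e^{\alpha t}\Theta_i^k(\alpha)v+o(e^{\alpha t})$. The frozen error is $o(e^{\nu t/2})$, so (b) follows. $\square$

## 3 An auxiliary interpolation problem

Consider binary variables $\sigma=(\sigma_{ml})\in\{0,1\}^{n\times R}$, arranged in $n$ groups of size $R$. Group $m$ is *off* if $\sigma_{m1}=\dots=\sigma_{mR}=0$. Let $\Sigma$ be the set of those $\sigma$ in which no group is off.

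**Lemma 2.** *(a) For every $\sigma^*$ there are numbers $c_\sigma$ such that*
$$\varphi(\sigma^*)=\sum_{\sigma\in\Sigma}c_\sigma\varphi(\sigma)$$
*for all functions $\varphi$ of degree less than $R$.*

*(b) A function of degree less than $n$ which vanishes outside $\Sigma$ is zero.*

*Proof.* (a) The alternating sum of $\varphi$ over the $2^R$ values of one group is zero, since every monomial misses a variable of that group. This expresses a value at which the group is off through values at which it is not. Apply this to each group that is off in $\sigma^*$.

(b) By Möbius inversion, each coefficient of $\varphi$ is a combination of values at points with fewer than $n$ ones. These points lie outside $\Sigma$. $\square$

We call a sequence of holomorphic functions *bounded near $0$* if it is uniformly bounded on one fixed disc centred at $0$. *Convergent near $0$* is defined in the same way. Sequence indices will be suppressed.

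**Lemma 3.** *Let $u_1,\dots,u_p$ and $b_1,\dots,b_p$ be sequences of holomorphic functions on a fixed disc centred at $0$. Suppose the $u_j$ have no zeros, the $b_j$ are uniformly bounded, and $\sum_jb_ju_j=1$. Then, for some $j$, a subsequence of $1/u_j$ is bounded near $0$.*

This lemma is a consequence of the modified Cartan conjecture [12], recently proved by Eremenko, Xu and Zhang [13], and we claim no novelty for it. The Appendix gives a direct proof.

**Theorem 1.** *Let $n\ge2$ and $R=2n-1$. There is $\varepsilon_n\in(0,1)$ such that no function $g(\sigma,z)$, holomorphic in $|z|<1$ for each $\sigma$, has all of the following properties:*

1. *$g$ has degree less than $n$ in $\sigma$;*
2. *for $\sigma\in\Sigma$, $g(\sigma,\cdot)$ has no zeros in $|z|<1$;*
3. *for $\sigma\notin\Sigma$, $g(\sigma,\cdot)$ has a zero in $|z|<\varepsilon_n$.*

*Proof.* Otherwise there is a sequence of such functions for which the zeros in property 3 tend to $0$. By Montel's theorem, we may pass to a subsequence such that, for all $\sigma,\tau\in\Sigma$, the ratio $g(\sigma,\cdot)/g(\tau,\cdot)$ either converges near $0$ or has no subsequence bounded near $0$. Write $\sigma\preceq\tau$ in the first case.

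This relation is a preorder on a finite set. Choose a maximal $\tau$, so that $\tau\preceq\sigma$ implies $\sigma\preceq\tau$. Dividing $g$ by $g(\tau,\cdot)$, we may assume $g(\tau,\cdot)\equiv1$. Let $\Sigma_0=\{\sigma\in\Sigma:\sigma\preceq\tau\}$, and define
$$\varphi(\sigma)=\lim g(\sigma,0)\quad(\sigma\in\Sigma_0),\qquad\varphi(\sigma)=0\quad(\sigma\in\Sigma\setminus\Sigma_0).$$

We claim that $\varphi$ extends to a function of degree less than $n$ on the whole cube. Let $(a_\sigma)_{\sigma\in\Sigma}$ annihilate the restrictions to $\Sigma$ of all such functions. It suffices to show that $\sum a_\sigma\varphi(\sigma)=0$.

Suppose not. Then $G=\sum_{\Sigma_0}a_\sigma g(\sigma,\cdot)$ is eventually bounded away from zero on a fixed disc about $0$. Property 1 gives $\sum_\Sigma a_\sigma g(\sigma,\cdot)=0$, and therefore
$$1=\sum_{\sigma\in\Sigma\setminus\Sigma_0}\frac{-a_\sigma}{G}\,g(\sigma,\cdot).$$
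By Lemma 3, $\tau\preceq\sigma$ for some $\sigma\in\Sigma\setminus\Sigma_0$. This contradicts maximality and proves the claim.

Denote the extension by $\varphi$ as well. Since $\varphi(\tau)=1$, Lemma 2(b) provides $\sigma^*\notin\Sigma$ with $\varphi(\sigma^*)\ne0$. The products $\varphi g$ and $\varphi^2$ have degree at most $2n-2<R$. By Lemma 2(a),
$$\varphi(\sigma^*)\,g(\sigma^*,z)=\sum_{\sigma\in\Sigma_0}c_\sigma\varphi(\sigma)\,g(\sigma,z).$$
Only terms from $\Sigma_0$ appear, so the right side converges near $0$. The value of its limit at $0$ is
$$\sum_{\sigma\in\Sigma}c_\sigma\varphi(\sigma)^2=\varphi(\sigma^*)^2\ne0.$$
But the left side vanishes at points tending to $0$, a contradiction. $\square$

## 4 The main result

### 4.1 Filters that use the local state

The network $\mathcal N(n,R)$ consists of a collector $\mathsf c$, a distributor $\mathsf d$, sensors $\mathsf s_1,\dots,\mathsf s_n$, and relays $\mathsf r_{ml}$ with $1\le m\le n$, $1\le l\le R$. Its edges are:

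- permanent edges $\mathsf c\to\mathsf d$, $\mathsf d\to\mathsf s_m$ and $\mathsf d\to\mathsf r_{ml}$;
- unreliable *input edges* $\mathsf s_m\to\mathsf r_{ml}$;
- unreliable *output edges* $\mathsf r_{ml}\to\mathsf c$.

The modes are all the subgraphs, obtained by deleting unreliable edges, in which every sensor still has a path to $\mathsf c$. The plant matrix is
$$A=\operatorname{diag}[\alpha_1,\dots,\alpha_n].$$
Sensor $\mathsf s_m$ measures the coordinate $x_m$, and $C_i=0$ at all other nodes. Assumption 1 holds.

**Theorem 2.** *Let $n\ge2$, and let $\Lambda$ be any rate matrix on the modes of $\mathcal N(n,2n-1)$. Suppose the real numbers $\alpha_m$ satisfy*
$$|\alpha_m-a|<\varepsilon_n\,(a-\nu/2),\qquad m=1,\dots,n, \tag{3}$$
*for some $a>\nu/2$. Then, in every convergent local linear filter network, the message on the edge $\mathsf c\to\mathsf d$ has dimension at least $n$. The same holds for all observers (2) with local gains that solve the estimation problem.*

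The orders of the filters and the dimensions of all other messages are unrestricted.

*Proof.* Suppose the message on $\mathsf c\to\mathsf d$ has dimension $r<n$. We construct a function forbidden by Theorem 1.

*Step 1: the relay filters have no eigenvalues in $\Omega$.* Let $\sigma_{ml}\in\{0,1\}$ indicate whether the input edge of $\mathsf r_{ml}$ works. This variable determines the local state of the relay. Let $p_{ml}^0$ and $p_{ml}^1$ be the characteristic polynomials of its two filters.

For either value of $\sigma_{ml}$, there is a mode in which the output edge of this relay is down. The relay then lies on no directed cycle, so $p_{ml}^{\sigma_{ml}}$ divides $\chi_k$. By Lemma 1(a), the product
$$P_\sigma=\prod_{m,l}p_{ml}^{\sigma_{ml}}$$
has no zeros in $\Omega$, for any $\sigma$.

*Step 2: a function of low degree.* From now on let all output edges work. The resulting configuration is a mode exactly when $\sigma\in\Sigma$, and we label these modes by $\sigma$. The filters at $\mathsf c$, $\mathsf d$ and the sensors do not depend on $\sigma$. Let $q(s)$ be the product of their characteristic polynomials.

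Cut the edge $\mathsf c\to\mathsf d$. The remaining graph is acyclic, so the interconnection is well defined for every $\sigma$, including $\sigma\notin\Sigma$. Take as inputs the message entering $\mathsf d$ and the signal $x_m$. Take as outputs the message leaving $\mathsf c$ and the $m$th coordinate of $\hat x_{\mathsf c}$. Write the transfer matrix as
$$\begin{bmatrix}T&U_m\\V_m&Z_m\end{bmatrix}(\sigma,s),$$
where $T$ is $r\times r$. A directed path in the cut graph passes through at most one relay, so this matrix is affine in $\sigma$. Hence
$$g=q\det(I-T),\qquad f_m=q\det\begin{bmatrix}I-T&-U_m\\V_m&Z_m\end{bmatrix} \tag{4}$$
have degrees in $\sigma$ at most $r$ and $r+1$, respectively. Both degrees are less than $R=2n-1$.

*Step 3: configurations that occur.* Let $\sigma\in\Sigma$. The cut system has characteristic polynomial $qP_\sigma$. Closing the loop gives
$$\chi_\sigma(s)=\frac{P_\sigma(s)\,g(\sigma,s)}{\det(I-T(\sigma,\infty))}. \tag{5}$$
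By Step 1 and Lemma 1(a), $g(\sigma,\cdot)$ is holomorphic and has no zeros in $\Omega$.

By the Schur formula, $f_m/g=Z_m+V_m(I-T)^{-1}U_m$. This is the $(m,m)$ entry of $\Theta_{\mathsf c}^\sigma$. Therefore $f_m(\sigma,\cdot)$ is holomorphic in $\Omega$, and Lemma 1(b) gives
$$f_m(\sigma,\alpha_m)=g(\sigma,\alpha_m). \tag{6}$$

*Step 4: configurations that do not occur.* Apply Lemma 2(a) to $g$ and $f_m$, regarded as functions of $\sigma$ with values in the rational functions of $s$. It shows that both are holomorphic in $\Omega$, and satisfy (6), for every $\sigma$.

If group $m$ is off, there is no path from $\mathsf s_m$ to $\mathsf c$. Then $U_m=0$ and $Z_m=0$, so $f_m(\sigma,\cdot)\equiv0$. By (6),
$$g(\sigma,\alpha_m)=0\quad\text{whenever group $m$ is off}. \tag{7}$$
In view of (3), the function $g(\sigma,a+(a-\nu/2)z)$ has all three properties in Theorem 1, which is impossible. $\square$

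### 4.2 Filters that use additional topology information

There are two natural compromises between local and global information. A node may learn the status of nearby edges, and a short summary of the mode may be broadcast. No fixed amount of either suffices for all networks.

**Theorem 3.** *Let $n\ge2$, $\Delta\ge0$ and $B\ge1$ be integers. There is a network, with the same sensors and satisfying Assumption 1, for which the conclusions of Theorem 2 hold for every $\Lambda$ under condition (3), even if the filter at each node may depend on both*

1. *the status of all edges with an endpoint within undirected distance $\Delta$ of that node in $\mathbf G$, and*
2. *the value $\beta(\eta(t))$, where $\beta:\mathcal I\to\{1,\dots,B\}$ is any map chosen by the designer.*

We use the finite unions theorem of Folkman [14]. It states that for all $R,B$ there is a number $F(R,B)$ with the following property. Whenever the nonempty subsets of a set of $F(R,B)$ elements are coloured with $B$ colours, there are $R$ disjoint nonempty subsets whose nonempty unions all have the same colour.

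*Proof.* Put $R=2n-1$, $F_1=F(R,B)$, and $F_m=F(R,B^{2^{F_1+\dots+F_{m-1}}})$ for $2\le m\le n$. Start from $\mathcal N(n,B+\max_mF_m)$.

Replace every unreliable edge $u\to v$ by a gadget. The gadget has one unreliable edge $u_1\to v_1$ between two new nodes. It also has three permanent directed paths with new interior nodes, from $u$ to $u_1$, from $v_1$ to $v$, and from $\mathsf d$ to $v_1$. Each path has $\Delta+1$ edges.

The modes are again the subgraphs in which every sensor reaches $\mathsf c$. All nodes other than $\mathsf c$ are reachable from $\mathsf c$ along permanent edges, so Assumption 1 holds. Under item 1, an unreliable edge is visible only to the new nodes of its own gadget.

For a relay $\mathsf r$, let $p_{\mathsf r}^{\,t,b}$ be the product of the characteristic polynomials of the new nodes in its input gadget, when the input status is $t$ and the broadcast value is $b$. Filters for combinations that never occur may be assigned arbitrarily. If the output edge of $\mathsf r$ is down, these nodes lie on no cycle, so $p_{\mathsf r}^{\,t,b}$ divides $\chi_k$.

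Repeat the following operation as long as possible. Find a value $b$ not yet eliminated, a relay $\mathsf r$ not yet reserved, and a status $t$ such that $p_{\mathsf r}^{\,t,b}$ has a zero in $\Omega$. Eliminate $b$, and *reserve* $\mathsf r$ by fixing its input status at $t$ and its output edge down.

At most $B$ relays are reserved. By Lemma 1(a), no eliminated value is broadcast in a mode that respects the reservations. For each remaining value $b$, the polynomials $p_{\mathsf r}^{\,t,b}$ of the unreserved relays have no zeros in $\Omega$. This replaces Step 1.

Select $F_m$ unreserved relays in group $m$. Nonempty subsets $X_1,\dots,X_n$ of these selections determine a mode, as follows. The reservations are respected, all other output edges work, and an unreserved relay has a working input edge exactly when it belongs to some $X_m$. Colour $(X_1,\dots,X_n)$ by the value of $\beta$ in this mode.

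Apply Folkman's theorem to group $n$, colouring $X_n$ by the entire induced colouring of $(X_1,\dots,X_{n-1})$. Continue with groups $n-1,\dots,1$. We obtain $R$ disjoint nonempty blocks in each group such that $\beta$ takes a single value $b$ whenever each $X_m$ is a nonempty union of blocks.

Fix the filters corresponding to $b$, and let $\sigma_{ml}$ switch all input edges of block $l$ in group $m$. Let $P_\sigma$ be the product of the characteristic polynomials of the new nodes in the input gadgets of the blocks. Let $q$ be the product over all other nodes. A path in the cut graph passes through at most one input gadget, so the transfer matrices are again affine in $\sigma$. If group $m$ is off, there is again no path from $\mathsf s_m$ to $\mathsf c$. Steps 2–4 of the preceding proof now apply without change. $\square$

## 5 Sufficient requirements on the interconnections

We now show that the lower bound is attained, and that it is caused by locality.

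**Theorem 4.** *Let Assumption 1 hold, and let $\Lambda$ be arbitrary.*

*(a) If $H_{ij}=I_n$ on all edges, the estimation problem is solved by observers (2) with constant gains.*

*(b) If $H_{ij}=h$ on all edges, where $h$ is a row and $(h,A)$ is observable, the problem is solved by observers (2) with gains depending on the global state.*

The proof uses a two-time-scale estimate.

**Lemma 4.** *Let the matrices $M^k$, $k\in\mathcal I$, have a common kernel $\mathcal S$. Suppose their zero eigenvalues are semisimple and their other eigenvalues have positive real parts. Let $\Pi^k$ be the projection onto $\mathcal S$ along the range of $M^k$. Suppose the restrictions of $\Pi^k\bar A$ to $\mathcal S$ have a common strict quadratic Lyapunov function.*

*Then, for all large $\kappa$, the system $\dot e=(\bar A-\kappa M^\eta)e$ admits positive definite quadratic forms $V_k$ with $\mathfrak LV\le-c\|e\|^2$, where $c>0$ and $\mathfrak L$ is the infinitesimal generator.*

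*Proof.* In mode $k$ put $\psi=\Pi^ke$ and $\phi=e-\psi$. Let $V_k=\psi'P\psi+\phi'Q_k\phi$, where $P$ defines the common Lyapunov function and $Q_k$ defines one for $-M^k$ on its range. After scaling $P$ and $Q_k$, the derivative between jumps is at most
$$-\|\psi\|^2-\kappa\|\phi\|^2+c_1\|\phi\|\|e\|,$$
with $c_1$ independent of $\kappa$. All the $V_l$ agree on $\mathcal S$, so
$$\sum_l\lambda_{kl}(V_l(e)-V_k(e))\le c_2\|\phi\|\|e\|.$$
The sum of the two bounds is at most $-c\|e\|^2$ for large $\kappa$. $\square$

*Proof of Theorem 4.* It suffices to verify the hypotheses of Lemma 4 for the undisturbed error equation. Indeed, with the stacked disturbance $w$ present, completing squares gives $\mathfrak LV\le-\frac c2\|e\|^2+c_3\|w\|^2$. The disagreement is at most a constant times $\|e\|^2$. All parts of Definition 1 then follow from Dynkin's formula and supermartingale convergence, as in the Appendix of [1].

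By Assumption 1, $\mathcal L^k$ has a simple zero eigenvalue, and its other eigenvalues have positive real parts. Its left null vector $\pi^k\ge0$, normalized to sum to one, is positive on $S$. The same holds after the rows of $\mathcal L^k$ are multiplied by positive weights.

(a) By detectability, there is $P>0$ with $PA+A'P-C'C<0$. Take $K_{ij}=\kappa I$ and $L_i=\theta P^{-1}C_i'$, where $2\theta\pi_i^k\ge1$ for all $i\in S$ and all $k$. Then $M^k=\mathcal L^k\otimes I$ and $\mathcal S=\mathbf 1\otimes\mathbf R^n$. The reduced matrices are
$$A-\theta P^{-1}\sum_i\pi_i^kC_i'C_i,$$
and $P$ is a common Lyapunov matrix for them.

(b) Since $(h,A)$ is observable, all eigenspaces of $A$ are one-dimensional. Hence, for generic rows $f_i$, the row $\bar c=\sum_{i\in S}f_iC_i$ makes $(\bar c,A)$ detectable. Choose a column $\ell$ such that $A-\ell\bar c$ is Hurwitz. Put $L_i=|S|\,\ell f_i$ for $i\in S$, $L_i=0$ otherwise, and $A_i=A-L_iC_i$.

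The pairs $(h,A_i)$ are observable when $\ell=0$, and therefore for generic $\ell$. After a small perturbation of $\ell$, we may assume they are all observable. The polynomial $\det(sI-A+\ell u)$ is affine in the row $u$. Thus the average over $S$ of the characteristic polynomials of the $A_i$ is that of $A-\ell\bar c$.

By the observer canonical form, there are invertible $T_i$ and columns $p_i$ such that
$$T_iA_iT_i^{-1}=A-p_ih,\qquad hT_i^{-1}=h.$$
Let $\bar p$ be the average of the $p_i$ over $S$. The polynomial $\det(sI-A+ph)$ is affine in $p$, so $A-\bar ph$ is Hurwitz.

By observability, we can choose a column $b$ with $h\operatorname{adj}(sI-A)b=(s+1)^{n-1}$. Then $hb=1$, and the zero dynamics $(I-bh)A|_{\ker h}$ are stable. Define
$$K_{ij}^k=\kappa\,d_i^k\,T_i^{-1}b,\qquad d_i^k=\begin{cases}\pi_i^k,&i\in S,\\1/\delta,&i\notin S.\end{cases}$$
In the coordinates $\tilde e_i=T_ie_i$, the error equation has
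$$\bar A=\operatorname{diag}[A-p_ih],\qquad M^k=(\operatorname{diag}[d_i^k]\,\mathcal L^k)\otimes bh.$$
Since $bh$ is a rank-one projection, the spectral hypotheses of Lemma 4 hold, with
$$\mathcal S=\{\tilde e:h\tilde e_1=\dots=h\tilde e_N\},\qquad\Pi^k=I-(I-\mathbf 1(\omega^k)')\otimes bh.$$
Here $\omega^k$ is the probability vector proportional to $(\pi_i^k/d_i^k)_i$.

As $\delta\to0$, every $\omega^k$ tends to the uniform distribution on $S$. Hence all $\Pi^k$ tend to one projection $\Pi$ onto $\mathcal S$. Let $\bar e$ be the average of the $\tilde e_i$ over $S$, and put $z_i=\tilde e_i-\bar e$. On $\mathcal S$ we have $z_i\in\ker h$, and the equation $\dot{\tilde e}=\Pi\bar A\tilde e$ reads
$$\dot{\bar e}=(A-\bar ph)\bar e,\qquad\dot z_i=(I-bh)\big(Az_i-(p_i-\bar p)h\bar e\big).$$
This cascade is stable. For small $\delta$, a strict quadratic Lyapunov function for it is common to all $\Pi^k\bar A|_{\mathcal S}$, so Lemma 4 applies. $\square$

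If $A$ has distinct eigenvalues, a row $h$ as in part (b) exists. Combining Theorems 2 and 4 gives the following.

**Corollary 1.** *Consider plants of order $n$ with distinct eigenvalues, and Markovian networks satisfying Assumption 1. The worst-case number of scalar signals per edge that the observers (2) need to solve the estimation problem is $1$ with global gains and exactly $n$ with local gains.*

**Remark 1.** In Theorem 2, take distinct $\alpha_m$ and $H_{ij}=H$, where $H$ has fewer than $n$ rows and $(H,A)$ is observable. The necessary condition of [1, Theorem 3] holds in every mode. Nevertheless, the conditions of [1, Theorem 2] are infeasible for every choice of their parameters, and so is any other sufficient condition for local gains.

**Remark 2.** If all $\mathbf G^k$ are strongly connected and balanced, then $\pi^k$ is uniform and the gains in Theorem 4(b) are constant. Scalar messages then suffice with local information.

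## 6 Example

The constant $\varepsilon_n$ comes from a compactness argument. For the observers (2), whose order is fixed, explicit numbers are available. Consider the eight-node network $\mathcal N(2,2)$ with
$$A=\operatorname{diag}[1,\ 1.05]$$
and any rate matrix with $\nu\le0.1$. By Theorem 4, the estimation problem is solvable with $H_{ij}=I_2$ and constant gains. It is also solvable with $H_{ij}=[1\ \ 1]$ and global gains.

Suppose it were solvable with local gains and a scalar message on $\mathsf c\to\mathsf d$. Steps 1 and 2 of the proof of Theorem 2 apply. The observers have no direct feedthrough, so (5) becomes $g=\chi_\sigma/P_\sigma$ and holds for every $\sigma$. Here $g$ is affine in $\sigma$, while $\chi_\sigma$ and $P_\sigma$ are real monic polynomials of degrees $16$ and $8$. For $\sigma\in\Sigma$, their zeros satisfy $\operatorname{Re}s\le0.05$.

If group $m$ is off, the error equations of the nodes other than $\mathsf s_m$ form a closed system. It has a solution in which each error equals $e^{\alpha_mt}$ times the $m$th unit vector. Hence (7) holds, and
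$$g(\sigma,\alpha_m)=a_{m1}\sigma_{m1}+a_{m2}\sigma_{m2}.$$
The coefficients $a_{ml}$ are positive, because $g(\sigma,\alpha_m)>0$ on $\Sigma$. The ratio $\varrho(\sigma)=g(\sigma,\alpha_1)/g(\sigma,\alpha_2)$ therefore satisfies
$$\frac{\max_\Sigma\varrho}{\min_\Sigma\varrho}=\prod_{m=1}^2\frac{a_{m1}+a_{m2}}{\min(a_{m1},a_{m2})}\ge4.$$

On the other hand, every $s$ with $\operatorname{Re}s\le0.05$ satisfies
$$1\le\frac{|1.05-s|}{|1-s|}\le\frac{20}{19}.$$
Hence $(20/19)^{-16}\le\varrho\le(20/19)^8$ on $\Sigma$. The quotient above is then at most $(20/19)^{24}<3.5$, a contradiction.

## 7 Conclusions

Under Assumption 1, and for plants with distinct eigenvalues, replacing the global state by local states raises the worst-case message dimension of the observers of [1] from one to the order of the plant. Among internally stable linear filters whose coefficients depend only on current topology information, this cannot be avoided by higher order, a fixed radius of topology knowledge, or a broadcast of fixed length. Extensions of the synthesis in [1] that guarantee short messages must therefore restrict the graphs or the plant spectrum, or use a different class of filters.

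The lower bound uses closely spaced unstable eigenvalues. It remains open how the required dimension depends on their spacing, and how large $\varepsilon_n$ can be taken.

## 8 Appendix: Proof of Lemma 3

The argument follows the Wronskian method of Cartan [11]. Write $D_t=\{|z|\le t\}$ and $\|f\|_t=\max_{D_t}|f|$, and let $W$ denote the Wronskian. Constants $C$ depend only on $p$ and may change from line to line.

**Lemma 5.** *For each $p$ there is $K$ with the following property. Let $F_1,\dots,F_p$ be holomorphic near $D_2$ with $\|F_j\|_2\le1$. Let $0<\mu\le1/2$, and suppose $\|\sum c_jF_j\|_1\ge\mu\max|c_j|$ for all $c\in\mathbf C^p$. Then $\|W(F_1,\dots,F_p)\|_2\ge\mu^K$.*

*Proof.* Put $t_j=1+(j-1)/(2p)$. We use a standard minimum modulus estimate. If $f\not\equiv0$ is holomorphic near $D_{7/4}$ and $\|f\|_{7/4}\le1$, then
$$\min_{|z|=t}|f|\ge\|f\|_{t_{j-1}}^{\,C}\quad\text{for some }t\in[t_{j-1},t_j]. \tag{8}$$

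To see this, use the Poisson–Jensen formula on $D_{7/4}$ to write $-\log|f|$ as a nonnegative harmonic function plus a sum of Green functions. Each term $v$ satisfies
$$\int_{t_{j-1}}^{t_j}\max_{|z|=t}v\,dt\le Cv(z_0)\qquad(z_0\in D_{t_{j-1}}).$$
If $v$ has no pole in $D_{13/8}$, this follows from Harnack's inequality. Otherwise $v(z_0)$ is bounded below by a positive constant and the integral is bounded above. Summing over the terms, with $z_0$ a point of maximum modulus, gives (8).

Let $W_j=W(F_1,\dots,F_j)$. We prove by induction that $\|W_j\|_{t_j}\ge\mu^{K_j}$, with $K_j$ depending only on $p$. The case $j=1$ is part of the hypothesis.

Derivatives of the $F_i$ up to order $p$ are bounded by $C$ on $D_{7/4}$. Since $\mu\le1/2$, constants can be absorbed into powers of $\mu$. By (8) and the induction hypothesis, $|W_{j-1}|\ge\mu^{K_*}$ on some circle $|z|=t$ with $t\in[t_{j-1},t_j]$, where $K_*$ depends only on $p$.

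Near this circle define $c_i(z)$ by
$$\sum_{i<j}c_iF_i^{(l)}=F_j^{(l)},\qquad0\le l\le j-2.$$
Differentiation shows that $\sum_{i<j}c_i'F_i^{(l)}$ equals $0$ for $l<j-2$, and equals $W_j/W_{j-1}$ for $l=j-2$. By Cramer's rule, on the circle,
$$|c_i'|\le C\mu^{-2K_*}\|W_j\|_{t_j}.$$
Fix $z_0$ on the circle. The function
$$F_j-\sum_{i<j}c_i(z_0)F_i$$
equals $\sum_{i<j}(c_i-c_i(z_0))F_i$ on the circle, so it obeys a bound of the same form there. By the maximum principle it obeys that bound on $D_1$. Hence $\mu\le C\mu^{-2K_*}\|W_j\|_{t_j}$, which completes the induction. $\square$

*Proof of Lemma 3.* We use induction on $p$. For $p=1$ we have $1/u_1=b_1$.

Let $p>1$, and suppose the conclusion fails. After rescaling, all functions are holomorphic near $D_1$ and $|b_j|\le1$. Put $F_j=b_ju_j$ and $h_j=\log|u_j|$. The $h_j$ are harmonic and $|F_j|\le e^{h_j}$.

Fix $\rho\in(0,1/32]$, to be chosen in terms of $p$ alone. Failure of the conclusion implies
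$$\min_{D_\rho}h_j\to-\infty\qquad\text{for every }j. \tag{9}$$

Far enough along the sequence,
$$\Big\|\sum c_jF_j\Big\|_\rho\ge\tfrac12\max|c_j|\qquad\text{for all }c. \tag{10}$$
Otherwise, after relabelling and passing to a subsequence, there are combinations $E=\sum c_jF_j$ with $c_p=1$, $|c_j|\le1$ and $\|E\|_\rho<1/2$. Then
$$\sum_{j<p}\frac{(1-c_j)b_j}{1-E}\,u_j=1\quad\text{on }D_\rho,$$
and the induction hypothesis gives the conclusion that we assumed to fail.

Let $h=\max(0,h_1,\dots,h_p)$, and let $m(t)$ be its mean on $|z|=t$. Since $h$ is subharmonic, $m$ is nondecreasing. For $t\in[1/4,1]$, the Poisson kernel of $D_t$ at points of $D_{1/16}$ lies between $1/2$ and $2$. By (10), $h_j\ge-\log2$ somewhere in $D_\rho$. The Poisson formula at that point gives
$$\frac1{2\pi}\int_0^{2\pi}|h_j(te^{i\theta})|\,d\theta\le5m(t)+2. \tag{11}$$
Together with (9), this implies $m(1/4)\to\infty$.

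Once $m(1/4)\ge8$, there is $t\in[1/4,1/2]$ with $m(t+1/m(t))\le2m(t)$. Otherwise the iteration $t\mapsto t+1/m(t)$, started at $1/4$, would stay in $[1/4,1/2]$ while doubling $m$ at every step. Fix such a $t$, and write $m=m(t)$.

Differentiating the Poisson formula and using (11), we obtain
$$|\nabla h_j|\le Cm^3\ \text{ on }D_{t+1/(2m)},\qquad|\nabla h_j|\le Cm\ \text{ on }D_{1/16}.$$
The second bound and (9) give
$$h_j\le C_1\rho m\quad\text{on }D_{2\rho}, \tag{12}$$
with $C_1$ independent of $\rho$. The first bound and Cauchy's estimates on discs of radius $m^{-3}$ give $|F_j^{(l)}|\le Cm^{3l}e^{h_j}$ on $D_t$, for $l<p$.

Consequently $W=W(F_1,\dots,F_p)$ satisfies $|W|\le m^C\exp\sum h_j$ on $D_t$. Since $\sum F_j=1$, any one $F_j$ can be replaced by $1$ without changing $W$. Any one factor $e^{h_j}$ can therefore be omitted from this bound, and
$$\log|W|-\sum_jh_j\le C\log m-h\qquad\text{on }|z|=t.$$
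The left side is subharmonic or identically $-\infty$, and $h\ge0$. The lower bound on the Poisson kernel and (12) give
$$\log\|W\|_{2\rho}\le C\log m-\tfrac12m+pC_1\rho m. \tag{13}$$

By (10) and (12), Lemma 5 applies to the functions $e^{-C_1\rho m}F_j(\rho z)$ with $\mu=\frac12e^{-C_1\rho m}$. Their Wronskian has modulus at most $|W(\rho z)|$. Hence
$$\log\|W\|_{2\rho}\ge-K(C_1\rho m+\log2). \tag{14}$$
Choose $\rho$ so that $(K+p)C_1\rho\le1/4$. Since $m\to\infty$, (13) and (14) are incompatible. $\square$
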